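\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QD}{\mathcal{QD}}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Short Proofs on Abelian Group Representability of Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite group is abelian representable for $n$ if the entropic vector of any $n$ of its subgroups also arises from an abelian group. Thomas, Markin and Oggier proved that for $n=2$ these are exactly the nilpotent groups, and that for each $n\ge2$ a dihedral, quasi-dihedral or dicyclic group is abelian representable exactly when it is a $2$-group. We give shorter proofs of both classifications. In each, the abelian group is built by an induction of a few lines, with no reduction to $p$-groups and no lists of subgroups. The group obtained depends only on the order of the given group. With one further case, the induction for nilpotent groups also settles $n=3$.
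\end{abstract}

\section{Introduction}

Let $G$ be a finite group with subgroups $G_1,\ldots,G_n$, and let $X$ be a uniformly random element of $G$. The cosets $X_i=XG_i$ are random variables with joint entropies
\[
H(X_i,\ i\in\Ac)=\log[G:G_\Ac],\qquad G_\Ac=\bigcap_{i\in\Ac}G_i,
\]
for non-empty $\Ac\subseteq\{1,\ldots,n\}$. Chan and Yeung \cite{CY} showed that such entropic vectors determine all linear information inequalities, while for $n\ge4$ those coming from abelian groups do not \cite{chan}. One therefore asks which non-abelian groups yield nothing beyond the abelian ones. The following terminology is that of \cite{TMO}.

\begin{defn}
An abelian group $A$ with subgroups $A_1,\ldots,A_n$ \emph{represents} $(G,G_1,\ldots,G_n)$ if $[A:A_\Ac]=[G:G_\Ac]$ for all non-empty $\Ac$. The group $G$ is \emph{abelian representable for $n$} if each $n$-tuple of its subgroups has such a representation. If a single $A$ serves for all $n$-tuples, then $A$ \emph{uniformly represents} $G$ for $n$.
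\end{defn}

Thomas, Markin and Oggier \cite{TMO}, extending \cite{TO}, classified the abelian representable groups for $n=2$, and for all $n\ge 2$ within the dihedral, dicyclic and quasi-dihedral families
\begin{align*}
D_m&=\langle r,s\mid r^m=s^2=1,\ srs^{-1}=r^{-1}\rangle, && m\ge3,\\
DiC_m&=\langle r,s\mid r^{2m}=1,\ s^2=r^m,\ srs^{-1}=r^{-1}\rangle, && m\ge2,\\
\QD^{\pm1}_m&=\langle r,s\mid r^m=s^2=1,\ srs^{-1}=r^{m/2\pm1}\rangle, && m=2^k\ge4.
\end{align*}
In each of these groups $\langle r\rangle$ has index $2$. Later, Paajanen \cite{P} used the Lazard correspondence to represent $p$-groups of class less than $p$ for all $n$. That hypothesis excludes every non-abelian $2$-group, so her result gives neither classification.

This paper contains the following.
\begin{itemize}
\item A finite group is abelian representable for $n=2$ if and only if it is nilpotent (Theorem \ref{thm:main}). In \cite{TMO}, sufficiency is obtained from an inequality on subgroup orders in $p$-groups, a construction based on that inequality, and a proposition on coprime direct products. We replace these three steps by one induction through a maximal subgroup.
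\item For each $n\ge2$, a group in the above families is abelian representable if and only if it is a $2$-group, and then uniformly (Corollary \ref{cor:families}). In \cite{TMO}, the subgroups of each family are listed and three bijections are checked against the lists. We use one induction through a subgroup of order $2$, which needs no presentation (Section \ref{sec:two}).
\item Finite nilpotent groups are uniformly abelian representable for $n=3$ as well (Section \ref{sec:three}). This addition is not used in the two classifications.
\end{itemize}

Several ideas are borrowed. Subgroup preserving bijections onto $\Z_2^m$, and the use of two Sylow subgroups as an obstruction, come from \cite{TMO}; our proof of necessity is only a shortening of theirs. Embeddings of subgroup lattices of $p$-groups into those of elementary abelian groups were already studied by Barnes \cite{B}. Intersecting a subgroup with a normal subgroup, as in Proposition \ref{pro:nil}, is the usual step in showing that $|HK|$ divides $|G|$ when $H$ is subnormal; see Levy \cite{L} and Sabatini \cite{S} for that subject. Here this step constructs the representation itself. No result of these papers is used in our proofs.

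All groups are finite. We write $E_N$ for the direct product of the groups $\Z_p$ over the prime factors $p$ of $N$, counted with multiplicity. Thus $|E_N|=N$ and $E_{Np}\cong E_N\times\Z_p$. When $|A|=|G|$, representing means simply that $|A_\Ac|=|G_\Ac|$ for all non-empty $\Ac$.

We need two textbook facts on nilpotent groups \cite[5.2.4]{R}. A group is nilpotent if and only if its Sylow subgroups are normal, and its elements of coprime orders then commute. A maximal subgroup $M$ of a nilpotent group is normal, hence of prime index. (The first term of the upper central series not contained in $M$ normalizes $M$.)

\section{Abelian Group Representability of $2$-Groups with a Cyclic Subgroup of Index $2$}
\label{sec:two}

The argument rests on the fact that every set $\{0,v\}$ in $\Z_2^m$ is a subgroup. A bijection sending $1$ to $0$ therefore handles all subgroups of order $2$ automatically.

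\begin{pro}\label{pro:two}
Let $G$ be a group of order $2^m$ with a cyclic subgroup $C$ of index at most $2$. There is a bijection $\psi:G\to\Z_2^m$ which maps subgroups onto subgroups. Consequently, $\Z_2^m$ uniformly represents $G$ for all $n$.
\end{pro}

\begin{proof}
We induct on $m$, the case $m\le1$ being clear. For $m\ge2$, let $Z$ be the unique subgroup of order $2$ of $C$. Since $C$ is normal in $G$, so is $Z$. Induction, applied to $G/Z$ and $C/Z$, gives a bijection $\varphi:G/Z\to\Z_2^{m-1}$ mapping subgroups onto subgroups. Label the two elements of each coset of $Z$ by $0$ and $1$ in any way that gives the identity the label $0$, and put
\[
\psi(g)=(\varphi(gZ),\ \text{label of }g).
\]
This is a bijection, and $\psi(1)=0$ because $\varphi$ maps the trivial subgroup onto a subgroup.

Let $H\le G$. If $Z\le H$, then $\psi(H)=\varphi(H/Z)\times\Z_2$ is a subgroup. Otherwise $H\cap C=\{1\}$, so $|H|\le[G:C]\le2$, and $\psi(H)$ is a subgroup $\{0\}$ or $\{0,v\}$.

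Finally, bijections preserve sizes and intersections, so the subgroups $A_i=\psi(G_i)$ represent any given $G_1,\ldots,G_n$.
\end{proof}

\section{Abelian Group Representability of Nilpotent Groups}
\label{sec:nil}

This time we pass to a subgroup of prime index instead of a quotient.

\begin{pro}\label{pro:nil}
If $G$ is nilpotent, then $E_{|G|}$ uniformly represents $G$ for $n=2$.
\end{pro}

\begin{proof}
We induct on $|G|$. If $G_1=G_2=G$, take $A_1=A_2=E_{|G|}$. Otherwise we may assume that $G_1$ lies in a maximal subgroup $M$, which is normal of prime index $p$. By induction, $(M,G_1,G_2\cap M)$ is represented by some $(B,B_1,B_2)$ with $B=E_{|M|}$. In $A=B\times\Z_p\cong E_{|G|}$, put
\[
A_1=B_1\times\{0\},\qquad
A_2=\begin{cases}B_2\times\{0\}&\text{if }G_2\le M,\\ B_2\times\Z_p&\text{otherwise.}\end{cases}
\]
The group $G_2/(G_2\cap M)$ embeds in $G/M$, so its order is $1$ in the first case and $p$ in the second. Hence $|A_1|=|G_1|$, $|A_2|=|G_2|$, and
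\[
|A_1\cap A_2|=|B_1\cap B_2|=|G_1\cap G_2\cap M|=|G_1\cap G_2|.\qedhere
\]
\end{proof}

\begin{pro}\label{pro:nec}
If $G$ is abelian representable for some $n\ge2$, then $G$ is nilpotent.
\end{pro}

\begin{proof}
Otherwise $G$ has two distinct Sylow $p$-subgroups $G_1,G_2$ for some prime $p$. Their common index $d$ is prime to $p$, whereas $p$ divides $[G:G_1\cap G_2]$. Choose $G_3,\ldots,G_n$ arbitrarily. In any representation, $A/(A_1\cap A_2)$ embeds in $A/A_1\times A/A_2$, so its order $[G:G_1\cap G_2]$ divides $d^2$, a contradiction.
\end{proof}

The two subgroups used here are distinct, non-trivial and proper, so nothing changes if one admits only such subgroups, as in \cite{TMO}. Propositions \ref{pro:nil} and \ref{pro:nec} together give the first classification.

\begin{thm}\label{thm:main}
The finite groups that are abelian representable for $n=2$ are precisely the nilpotent ones, and each of them is uniformly represented for $n=2$ by $E_{|G|}$. A non-nilpotent group is abelian representable for no $n\ge2$.
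\end{thm}

The second classification follows.

\begin{cor}\label{cor:families}
Let $n\ge2$ and let $G$ be dihedral, quasi-dihedral or dicyclic. Then $G$ is abelian representable for $n$ if and only if it is a $2$-group. In that case $E_{|G|}$ uniformly represents $G$ for all $n$.
\end{cor}

\begin{proof}
For a $2$-group, apply Proposition \ref{pro:two} with $C=\langle r\rangle$. Otherwise $G$ is dihedral or dicyclic, and $\langle r\rangle$ contains an element $u$ of odd prime order. The element $s$ has order $2$ or $4$, and $sus^{-1}=u^{-1}\ne u$. So $G$ is not nilpotent, and Proposition \ref{pro:nec} applies.
\end{proof}

\begin{rem}
In the arXiv version of \cite{TMO}, the groups $\QD_m^{\pm1}$ are defined only for $m$ a power of $2$, but the last corollary declares them non-representable for other $m$. The presentations define groups of order $2m$ whenever $4\mid m$, so let $m=2^kt$ with $k\ge2$ and $t>1$ odd. The element $u=r^{2^k}$ has order $t$, and $sus^{-1}=u^{\pm1}$ because $t$ divides $m/2$.

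For the minus sign, the proof above shows that $\QD_m^{-1}$ is indeed abelian representable for no $n\ge2$. For the plus sign, the assertion fails under this reading. Here $\QD_m^{+1}=\langle r^t,s\rangle\times\langle u\rangle$, and Proposition \ref{pro:two} gives a bijection $\psi$ on the first factor. The factors have coprime orders, so every subgroup is the product of its intersections with them. Thus $\psi\times\mathrm{id}$ maps subgroups onto subgroups, and $\Z_2^{k+1}\times\langle u\rangle$ uniformly represents $\QD_m^{+1}$ for all $n$.
\end{rem}

\section{Abelian Group Representability for Three Subgroups}
\label{sec:three}

For $n=3$, \cite{TMO} also treats the groups of order $p^3$. The induction of Proposition \ref{pro:nil} reaches all nilpotent groups once the new generator is allowed to be chosen diagonally. This reflects the known fact that the extreme polymatroids on three elements are linear over every field, with a single one requiring a diagonal subspace \cite{HRSV}. We give a direct argument.

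\begin{thm}
A finite group $G$ is abelian representable for $n=3$ if and only if it is nilpotent, and $E_{|G|}$ then uniformly represents it for $n=3$.
\end{thm}

\begin{proof}
Necessity is Proposition \ref{pro:nec}. For $G$ nilpotent we induct on $|G|$. As before, we may assume that $G_1\le M$, with $M$ normal of prime index $p$. Let $B=E_{|M|}$, with subgroups $B_i$, represent $M$ with the subgroups $G_i\cap M$. Regard $B$ as a subgroup of $A=B\times\Z_p$. For an element $v\in B$ with $pv=0$, to be chosen below, let $w_2=(0,1)$ and $w_3=(v,1)$. Put
\[
A_i=B_i\ \text{ if }G_i\le M,\qquad A_i=B_i+\langle w_i\rangle\ \text{ otherwise}.
\]
Then $A_i\cap B=B_i$ and $|A_i|=|G_i|$. If $G_i\le M$ for some $i\in\Ac$, then $A_\Ac=B_\Ac$ has order $|G_\Ac\cap M|=|G_\Ac|$. So any $v$ will do unless $G_2,G_3\not\le M$, and in that case only $\Ac=\{2,3\}$ remains.

If $G_{23}\not\le M$, take $v=0$. Then $A_{23}=B_{23}\times\Z_p$ has order $p|G_{23}\cap M|=|G_{23}|$.

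If $G_{23}\le M$, then $|B_{23}|=|G_{23}|$, so
\[
p^2|B_2+B_3|=\frac{|G_2||G_3|}{|G_{23}|}.
\]
By Proposition \ref{pro:nil}, the right side is the order of a sum of two subgroups of $E_{|G|}$, so it divides $|G|=p|B|$. Hence $p$ divides $[B:B_2+B_3]$, and we can choose $v\notin B_2+B_3$ in the Sylow $p$-subgroup of $B$, which is elementary abelian. If an element of $A_{23}$ has last coordinate $c\in\Z_p$, then $cv\in B_2+B_3$, which forces $c=0$. Thus $A_{23}=B_{23}$ has order $|G_{23}|$.
\end{proof}

\section{Conclusions}

Both classifications of \cite{TMO} follow by removing one prime at a time: from the top for a pair of subgroups of a nilpotent group, and from the bottom for all subgroups of a $2$-group with a cyclic subgroup of index $2$. Nilpotency characterizes abelian representability for $n=2$ and $n=3$. It cannot do so for all $n$, since Khazaei \cite{K} has found a group of order $2^{43}$ with sixteen subgroups whose entropic vector violates an inequality valid for abelian groups. Our arguments do not determine the least $n$ for which nilpotency ceases to suffice.

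\end{document}
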